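# Which Propensity Score Does EM Learn from Positive and Unlabeled Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SAR-EM algorithm of Bekker, Robberechts and Davis fits a classifier and a propensity score to positive and unlabeled data by maximum likelihood. With a flexible classifier, this likelihood has a continuum of maximizers, and nothing in the algorithm refers to the irreducibility assumption that singles out the true one. This paper studies which maximizer is selected. We prove that the population iteration converges. Under irreducibility, a constant initialization can lead exactly to the truth if and only if the Kullback–Leibler divergence between the classes is finite. Exact recovery then occurs precisely when the initialization reaches a threshold, which we locate between two bounds that meet when labels are rare. A positive subdomain, and in particular separability, rules out exact recovery. We also determine the speed of convergence, give a recovery guarantee when some strata violate irreducibility, and show that the same threshold decides consistency on finite samples.

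## 1 Introduction

In positive and unlabeled (PU) data, a missing label has two possible explanations: the example is negative, or it is positive and was not selected. The data reveal only the product of the class probability and the selection probability, called the propensity score. An extra assumption is needed to separate the factors. From strongest to weakest, the usual choices are separable classes [6], a subdomain containing only positives [14], and irreducibility [3].

Bekker, Robberechts and Davis [2] introduced the Selected At Random (SAR) setting, where the propensity score depends on some of the attributes. They noted that any of these assumptions can be applied within each stratum of those attributes. For practical use they proposed an expectation-maximization method, SAR-EM. They expected it to do best on separable classes, and to tolerate violations of the assumptions in a minority of the strata.

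However, none of these assumptions appears in the objective of SAR-EM. If the classifier is flexible, declaring every unlabeled example negative fits the data exactly as well as the truth does. The iteration itself must therefore make the choice. Which solution does it choose, and can it be the right one?

This paper answers the question for an unrestricted classifier. Suppose that EM starts by giving every unlabeled example the same probability $\kappa_0$ of being positive. One might expect the limit to keep moving along the set of maximizers as $\kappa_0$ varies. Our main result, Proposition 3, shows that it stops: if the classes have finite divergence, every $\kappa_0$ from some threshold upwards leads *exactly* to the irreducible solution. If the divergence is infinite, no $\kappa_0$ does. Thus the two stronger assumptions, which make identification easier, prevent SAR-EM from being exact. The proofs rest on two potentials that each EM step moves in opposite directions.

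## 2 Preliminaries

An example is a triple $(x,y,s)$ of attributes, class and label indicator. Only $(x,s)$ is observed, and $s=1$ implies $y=1$. The propensity attributes $z=z(x)$ take finitely many values, called *strata*. Write
$$f^*(x)=\Pr(y=1\mid x),\qquad e^*(z)=\Pr(s=1\mid y=1,x),\qquad q(x)=\Pr(s=1\mid x)=e^*(z)f^*(x),$$
and $\pi=\mathbb E[q]$. We assume that $0<e^*<1$ and that both classes have positive probability in every stratum.

Let $\bar q(z)$ be the essential supremum of $q$ in stratum $z$. The maximizers of the population likelihood are the pairs
$$(f,e)=(q/e,\;e),\qquad \bar q\le e\le 1 .$$
A stratum is *irreducible* if its negative distribution is not a mixture containing its positive distribution. Equivalently, $f^*$ has essential supremum one there, that is, $e^*(z)=\bar q(z)$. The truth is then an endpoint of an interval of equally likely solutions.

## 3 SAR-EM with an Unrestricted Classifier

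Let $\hat y_t(x)$ be the probability of being positive that iteration $t$ assigns to an *unlabeled* example, and let $o_t=\hat y_t/(1-\hat y_t)$ be the odds. With an unrestricted classifier and a propensity model $\mathcal E$, the population form of the algorithm in [2] is as follows.

*Maximization.*
$$f_t=q+(1-q)\hat y_{t-1},\qquad e_t\in\operatorname*{argmax}_{e\in\mathcal E}\ \mathbb E\big[q\ln e+(f_t-q)\ln(1-e)\big].$$

*Expectation.*
$$\hat y_t=\frac{f_t(1-e_t)}{1-e_tf_t}.$$

Every start is assumed to satisfy $q/C\le o_0\le C$ for some constant $C$. A *constant start* has $\hat y_0\equiv\kappa_0\in(0,1)$.

Put $r(e)=1/e-1$, the expected number of unlabeled positives per labeled example. Let $V$ be a linear space of functions of $z$. We consider three models for $e$, with values in $(0,1)$.

- **Free:** $e$ is any function of $z$. Then $e_t(z)=\mathbb E[q\mid z]/\mathbb E[f_t\mid z]$.
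- **Linear:** $r(e)\in V$, where we assume $r(e^*)\in V$. The free model is a special case.
- **Logistic:** $\operatorname{logit}e\in V$, where $V$ contains the constants.

**Definition 1 (Potentials).** For odds $o(x)$ and a weight $w(z)$, with $0\ln 0=0$,
$$\Phi(o)=\mathbb E[(1-q)\ln(1+o)],\qquad \Psi_w(o)=\mathbb E[w\,q\ln o],\qquad \Lambda=\Phi+\Psi_1 .$$

Here $\Phi$ is the log loss of $\hat y$ on the unlabeled examples if they are all regarded as negative, and $\Psi_w$ totals the log odds on the labeled examples. Unlike the likelihood, they distinguish between the maximizers. Indeed, the maximizer with propensity score $e<1$ has odds
$$o^e=\frac{(1-e)q}{e-q}\in[0,\infty],$$
which strictly decrease in $e$ wherever $q>0$. The proofs of all propositions are in the appendix.

**Proposition 1 (Monotone Potentials).** Let $D_t=\mathbb E[(e_tf_t-q)^2]$.

(a) In all three models, $\Phi(o_{t-1})-\Phi(o_t)\ge\frac12(1-\max_z e^*(z))\,D_t$.

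(b) In a linear model, $\Psi_w(o_t)$ is nondecreasing for every nonnegative $w\in V$.

(c) In the free model, $\Lambda(o_t)$ is nondecreasing.

Part (a) forces the iterates towards the set of maximizers. They could still drift along this set, but the next result excludes that.

**Proposition 2 (Convergence).** In a linear model, from every start, $e_t$ converges to some $e_\infty$ with $\bar q\le e_\infty<1$, and $f_t\to q/e_\infty$ in $L^2$. Moreover, $\Phi(o^{e_\infty})\le\Phi(o_t)$ for all $t$. In every stratum where $e_\infty>\bar q$, the stratum's contributions to the potentials converge to their values at $o^{e_\infty}$.

## 4 Learning with a Free Propensity Model

In the free model the strata do not interact, so we consider a single stratum and assume that it is irreducible. (Otherwise the results describe convergence to the solution $e=\bar q$.)

Let $P_+$, $P_-$ and $P_U$ be the laws of $x$ given $y=1$, $y=0$ and $s=0$. Then $P_U=\kappa^*P_++(1-\kappa^*)P_-$, where $\kappa^*=\Pr(y=1\mid s=0)$. Write
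$$K_+=\mathrm{KL}(P_+\|P_-),\qquad K_U=\mathrm{KL}(P_U\|P_-).$$
These divergences are finite or infinite together (Appendix C). We speak of *exact recovery* if $e_\infty=e^*$, in which case also $f_t\to f^*$.

### 4.1 Case 1: Finite Divergence

**Proposition 3 (Exact Recovery Threshold).** Suppose $K_+<\infty$. There is a $\kappa_c\in(0,1)$ such that a constant start gives exact recovery if and only if $\kappa_0\ge\kappa_c$. The threshold satisfies
$$K_U\;\le\;\ln\frac{1-\kappa^*}{1-\kappa_c}\;\le\;(1-\pi)K_U+\pi K_+ . \tag{1}$$

If $P_+$, $P_-$ and $\kappa^*$ are fixed and the labeled fraction $\pi$ tends to zero, the bounds meet:
$$\kappa_c\to1-(1-\kappa^*)\exp(-K_U).$$
Since $K_U\le\kappa^*K_+$, the upper bound in (1) is at most $\Pr(y=1)\,K_+$. For example, take two equally likely Gaussian classes with identity covariance and means at distance 2, and let $e^*=1/2$. Then $K_+=2$ and $\kappa^*=1/3$, so every $\kappa_0\in[0.76,1)$ gives exact recovery.

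Call a constant start *safe* if
$$\ln\frac{1-\kappa^*}{1-\kappa_0}>(1-\pi)K_U+\pi K_+ .$$
Such a start has a larger $\Lambda$ than any maximizer of the likelihood, and EM cannot lose this surplus. The surplus ends up on a vanishing set of examples whose odds diverge. Diverging odds cannot persist if $e_\infty>\bar q$, so the limit is pinned to the endpoint. This process is slow.

**Proposition 4 (Speed of Exact Recovery).** From a constant start, $e_t$ is nondecreasing and
$$\mathbb E[(q-e_t)_+]\le\frac{-\ln(1-\kappa_0)}{(1-e^*)\,t}.$$
If the start is safe and $\Pr(f^*\ge1-u)=\Theta(u^\nu)$ as $u\to0$, for some $\nu>0$, then
$$e^*-e_t=\Theta\big(t^{-1/(1+\nu)}\big).$$

In this situation the squared errors $D_t$ of the fit are summable, while the errors of the propensity score are not. This supports the choice in [2] to monitor the propensity model as well as the likelihood when deciding to stop.

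### 4.2 Case 2: Infinite Divergence

Let $\kappa_\infty=\pi\,r(e_\infty)/(1-\pi)$ be the fraction of unlabeled examples that the limit regards as positive. Exact recovery means $\kappa_\infty=\kappa^*$.

**Proposition 5 (Bias of the Limit).** If $K_+=\infty$, then $e_\infty>e^*$ from every start. Whatever the divergence, a constant start satisfies
$$0\le1-\frac{\kappa_\infty}{\kappa^*}\le1-\kappa_0 .$$
If there is a positive subdomain, that is, $\mu=\Pr(f^*(x)=1\mid s=0)>0$, then also
$$1-\frac{\kappa_\infty}{\kappa^*}\ge(1-\kappa_0)^{1/\mu}.$$

So SAR-EM is always biased on separable classes. On the other hand, $\kappa_0=0.99$ keeps the relative bias within one percent for *every* irreducible distribution. The all-positive hypothesis, which [2] identifies as a degenerate minimizer of the expected risk, is thus a good point to start near.

**Side Note on the Balanced Start.** In [2], the first classifier separates labeled from unlabeled examples, with both groups weighted equally. If it is unrestricted, its odds are $\rho=\frac{(1-\pi)q}{\pi(1-q)}$. The first expectation step then gives $o_0=(1-e_0)\rho\le\rho$.

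**Proposition 6 (Balanced Start).** If $o_0\le\rho$, then in all three models, with any number of strata, $\mathbb E[\hat y_t\mid s=0]\le1/2$ for every $t$.

From this start, SAR-EM with an unrestricted classifier can never conclude that most unlabeled examples are positive, whatever the data.

## 5 Learning with Shared Models and Finite Samples

### 5.1 Strata that Violate Irreducibility

A propensity model that ties the strata together can compensate for strata that are not irreducible, as suggested in [2]. We prove a version of this for linear models. Let $\kappa^*(z)$ and $K_+(z)$ be the quantities of Section 4, conditioned on $z$.

**Proposition 7 (Recovery Across Strata).** Consider a linear model. Suppose that every $w\in V$ that is nonnegative on the irreducible strata is nonnegative on all strata. If a constant start satisfies
$$\operatorname{logit}\kappa_0\ge\operatorname{logit}\kappa^*(z)+K_+(z)\quad\text{for all }z,$$
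then $e_\infty=e^*$ in every stratum.

For instance, let $1/e$ be affine in a feature vector $v(z)$. It suffices that the strata at the vertices of the convex hull of the $v(z)$ are irreducible. For one ordinal attribute, these are its lowest and highest levels. The algorithm is not told which strata are irreducible.

### 5.2 Histogram Classifiers

We return to one irreducible stratum and draw an i.i.d. sample of size $n$. Let the classifier be constant on the cells of a partition, and let $\hat q(x)$ be the labeled fraction in the cell of $x$. SAR-EM on the sample is exactly the iteration of Section 3, for the empirical distribution and with $\hat q$ in place of $q$. Denote its limit by $\hat e^{(n)}$.

Assume that for some sequence $\varepsilon_n\to0$, almost surely for all large $n$,
$$\max_i|\hat q(x_i)-q(x_i)|\le\varepsilon_n,\qquad \max_i q(x_i)\ge e^*-\varepsilon_n. \tag{2}$$
For example, let $x$ have a density bounded away from zero on $[0,1]^d$, and let $q$ be $\beta$-Hölder with $\beta\le1$. For cubic cells of side about $(\ln n/n)^{1/(2\beta+d)}$, the standard Chernoff and union bounds give (2) with $\varepsilon_n=O((\ln n/n)^{\beta/(2\beta+d)})$.

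**Proposition 8 (Consistency).** Fix a constant start and assume (2). The following hold almost surely.

(a) If $K_+<\infty$ and $\kappa_0\ge\kappa_c$, then $\hat e^{(n)}\to e^*$.

(b) Otherwise, $\liminf_n\hat e^{(n)}>e^*$.

(c) If the start is safe, then $|\hat e^{(n)}-e^*|\le2\varepsilon_n$ for all large $n$.

## 6 Related Work

Irreducibility is due to Blanchard et al. [3]. Jain et al. [12] observed that the likelihood is flat up to the maximal mixture proportion, and they search for the end of the flat part. Gerych et al. [8] stressed that earlier methods for estimating the propensity score lack identifiability, and gave assumptions and new estimators that provide it.

The closest work is DEDPUL [11]. It iterates the scalar map $\kappa\mapsto\mathbb E_{P_U}[\min(1,\kappa\,dP_+/dP_U)]$ from $\kappa=1$, and shows that the largest fixed point is the maximal proportion. The idea of approaching this proportion from the all-positive side is therefore not ours. In DEDPUL, however, clipping enforces the constraint explicitly, and the posteriors are rebuilt from $\kappa$ at each step. SAR-EM has no clipping and carries a whole function between steps. It can therefore pass the irreducible solution, which gives rise to the threshold and the divergence criterion.

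Other likelihood-based work obtains identifiability from a known class prior [15] or from structural models [7,13,19]. Gong et al. [9] use an EM method with parametric models that is closely related to [2]. Weng and Engelhard [16] report experiments in which SAR-EM's optimization systematically favors a wrong solution when the propensity attributes are unrestricted. To our knowledge, no earlier work proves which of the equally likely solutions SAR-EM selects.

Global analyses of EM [18] and slow rates in singular models [5] concern parametric mixtures. Proving convergence of alternating schemes through monotone information quantities goes back to Csiszár and Tusnády [4]. Selection of an extremal solution by a nearly degenerate initialization is familiar for gradient methods [10,17], where it is usually obtained in the limit of vanishing initialization. Here it is exact on a whole interval of starts. Our picture of a surplus that escapes while the bulk settles at a critical equilibrium is borrowed from the Becker–Döring equations [1]. The proofs use no result from these papers.

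## 7 Conclusions

With an unrestricted classifier, the initialization of SAR-EM plays the role of the identifying assumption. A constant start close enough to the all-positive hypothesis enforces irreducibility exactly when the classes have finite divergence, and approximately otherwise. The balanced start caps the estimated positive fraction of the unlabeled data at one half.

Our results do not cover the logistic *classifier* used in the experiments of [2], whose parametric form can itself identify the solution. Whether Proposition 7 extends to logistic propensity models remains open.

## References

1. Ball, J.M., Carr, J., Penrose, O.: The Becker–Döring cluster equations: basic properties and asymptotic behaviour of solutions. Commun. Math. Phys. 104 (1986)
2. Bekker, J., Robberechts, P., Davis, J.: Beyond the selected completely at random assumption for learning from positive and unlabeled data. ECML PKDD (2019). arXiv:1809.03207
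3. Blanchard, G., Lee, G., Scott, C.: Semi-supervised novelty detection. JMLR 11 (2010)
4. Csiszár, I., Tusnády, G.: Information geometry and alternating minimization procedures. Statistics & Decisions, Suppl. 1 (1984)
5. Dwivedi, R., et al.: Singularity, misspecification, and the convergence rate of EM. arXiv:1810.00828
6. Elkan, C., Noto, K.: Learning classifiers from only positive and unlabeled data. KDD (2008)
7. Furmańczyk, K., Mielniczuk, J., Rejchel, W., Teisseyre, P.: Double logistic regression approach to biased positive-unlabeled data. ECAI (2023)
8. Gerych, W., et al.: Recovering the propensity score from biased positive unlabeled data. AAAI (2022)
9. Gong, C., et al.: Instance-dependent positive and unlabeled learning with labeling bias estimation. IEEE TPAMI 44(8), 4163–4177
10. Gunasekar, S., et al.: Implicit regularization in matrix factorization. NeurIPS (2017)
11. Ivanov, D.: DEDPUL: Difference-of-estimated-densities-based positive-unlabeled learning. arXiv:1902.06965
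12. Jain, S., White, M., Trosset, M.W., Radivojac, P.: Nonparametric semi-supervised learning of class proportions. arXiv:1601.01944
13. Liu, S., Yeh, C.-K., Zhang, X., Tian, Q., Li, P.: Positive and unlabeled data: model, estimation, inference, and classification. arXiv:2407.09735
14. Scott, C.: A rate of convergence for mixture proportion estimation, with application to learning from noisy labels. AISTATS (2015)
15. Ward, G., et al.: Presence-only data and the EM algorithm. Biometrics 65 (2009)
16. Weng, Q., Engelhard, M.M.: When are time-to-event models a waste of time? arXiv:2609.19370
17. Woodworth, B., et al.: Kernel and rich regimes in overparametrized models. COLT (2020)
18. Xu, J., Hsu, D., Maleki, A.: Global analysis of expectation maximization for mixtures of two Gaussians. NeurIPS (2016)
19. Identifiable learning from positive and unlabeled data via a block additive density ratio model. arXiv:2612.47769

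## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $t$. Put $m_t=e_tf_t$. The two steps of the algorithm give
$$o_{t-1}=\frac{f_t-q}{1-f_t},\qquad o_t=\frac{(1-e_t)f_t}{1-f_t}, \tag{3}$$
and hence
$$o_t=\frac{1-e_t}{1-q}\,(o_{t-1}+q),\qquad \frac{1+o_t}{1+o_{t-1}}=\frac{1-m_t}{1-q},\qquad f_{t+1}-f_t=\frac{q-m_t}{1+o_t}. \tag{4}$$
Each $o_t$ is bounded, and $o_t\ge(1-e_t)q$ for $t\ge1$. So the potentials are finite at every iteration.

### A Proof of Proposition 1

Drop the index $t$ from $e$, $f$ and $m$, and write $r=r(e)$. Both $q$ and $f-q$ have positive mean in each stratum. The objective of the maximization step therefore tends to $-\infty$ if any $e(z)$ approaches 0 or 1, so a maximizer exists and is stationary.

The derivative of the integrand in $e$ is $(q-m)/(e(1-e))$. In a linear model, stationarity thus reads
$$\mathbb E[w\,(q-m)/r]=0\quad\text{for all }w\in V. \tag{5}$$
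In a logistic model it reads $\mathbb E[w(q-m)]=0$. Taking $w=r$ and $w=1$ respectively gives $\mathbb E[q-m]=0$ in all models.

(a) The second derivative of $\ln$ is at most $-1$ on $(0,1]$. By (4),
$$(1-q)\ln\frac{1+o_t}{1+o_{t-1}}\le(q-m)-\tfrac12(1-q)(q-m)^2 .$$
Take expectations.

(b) By (3) and $\ln a\ge1-1/a$,
$$q\ln\frac{o_t}{o_{t-1}}\ \ge\ \frac{q(q-m)}{(1-e)f}=\frac{q-m}{r}+\frac{(q-m)^2}{f-m}. \tag{6}$$
Where $f=0$, we have $q=m=0$ and read all terms as zero. Multiply by $w\ge0$, take expectations and use (5).

(c) In the same way,
$$(1-q)\ln\frac{1+o_t}{1+o_{t-1}}\ \ge\ \frac{(1-q)(q-m)}{1-m}=(q-m)-\frac{(q-m)^2}{1-m}.$$
Add (6). Since $f-m\le1-m$, the sum is at least $(q-m)(1+1/r)$. In the free model this has mean zero, by (5) with $w=1+r$. ∎

### B Proof of Proposition 2

*Step 1: the steps vanish.* As $\Phi\ge0$, Proposition 1(a) gives $\sum_tD_t<\infty$. From $\mathbb E[(q-e_t)_+^2]\le D_t$ we get $\liminf e_t\ge\bar q>0$ in every stratum. By (4), $f_{t+1}-f_t\to0$ in $L^2$. Also $e_t(z)\,\mathbb E[f_t\mid z]\to\mathbb E[q\mid z]$, and $\mathbb E[f_t\mid z]\ge\mathbb E[q\mid z]>0$. Hence $e_{t+1}-e_t\to0$.

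*Step 2: $e_t$ stays away from one.* Let $\psi_t(z)=\mathbb E[q\ln o_t\mid z]$. Since $q\le C(1-q)$, we have $\psi_t(z)\le C\Phi(o_0)$. The weight $r^*=r(e^*)\in V$ is strictly positive and $\Psi_{r^*}(o_t)$ is nondecreasing, so each $\psi_t(z)$ is also bounded below. By (4) and the bound on $\Phi$,
$$\psi_t(z)\le\mathbb E[q\mid z]\ln(1-e_t(z))+C .$$
Therefore $1-e_t\ge c$ and $o_t\ge cq$.

Any $w\in V$ is a difference $(w+Nr^*)-Nr^*$ of nonnegative elements of $V$, for large $N$. By Proposition 1(b) and boundedness, $\Psi_w(o_t)$ converges for every $w\in V$.

*Step 3: the limit point is unique.* Every limit point $e$ of $(e_t)$ satisfies $\bar q\le e<1$ and $r(e)\in V$. Choose a limit point $e^\circ$ for which $S=\{z:e^\circ(z)>\bar q(z)\}$ is maximal under inclusion. Suppose that $e_t\not\to e^\circ$.

Let $B$ be the closed ball of radius $\eta$ around $e^\circ$ in the maximum norm. Take $\eta<1$ so small that the sequence leaves $B$ infinitely often and every $e\in B$ has $e\ge\bar q+\eta$ on $S$. By Step 1, there are times $a_k\le b_k$, with $a_k\to\infty$, such that
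$$e_t\in B\ \text{ for }a_k\le t\le b_k,\qquad e_{a_k}\to e^\circ,\qquad e_{b_k}\to e',\qquad \|e'-e^\circ\|_\infty=\eta .$$
By maximality of $S$, we have $e'=\bar q=e^\circ$ outside $S$. So $w=r(e')-r(e^\circ)$ is a nonzero element of $V$ supported on $S$.

Put $M=2/\eta$. On $S$, for $a_k<t\le b_k$, equation (4) can be written as
$$o_t=\theta_to_{t-1}+(1-\theta_t)\,o^{e_t},\qquad c\le\theta_t=\frac{1-e_t}{1-q}\le1-\eta,\qquad o^{e_t}\le\frac1\eta . \tag{7}$$
If $o_{t-1}\le M$, then $o_t\le M$. If $o_{t-1}>M$, then $c\,o_{t-1}\le o_t\le o_{t-1}$. In the latter case (3) gives $1-f_{t-1}<\eta/2$, so $m_{t-1}-q\ge\eta/2$. This case thus has probability at most $4D_{t-1}/\eta^2$.

It follows that $\mathbb E[w\,q\,(\ln(o_t/M))_+]$ changes by at most $CD_{t-1}$ at step $t$. Its total change from $a_k$ to $b_k$ tends to zero. As $\Psi_w(o_t)$ converges, the same holds for the difference of these two quantities,
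$$T_t=\mathbb E[w\,q\ln\min(o_t,M)] .$$

Along $a_k$ we have $f_t\to q/e^\circ$ in $L^2$, so $o_t\to o^{e^\circ}$ in probability on $S$. The integrand of $T_t$ is uniformly bounded because $o_t\ge cq$. Hence $T_{a_k}\to\Psi_w(o^{e^\circ})$, and likewise $T_{b_k}\to\Psi_w(o^{e'})$. These limits must be equal. But $o^e$ strictly increases with $r(e)$ where $q>0$, so
$$\Psi_w(o^{e'})-\Psi_w(o^{e^\circ})=\mathbb E\big[(r(e')-r(e^\circ))\,q\,(\ln o^{e'}-\ln o^{e^\circ})\big]>0 .$$
This contradiction proves that $e_t$ converges.

*Step 4: the potentials.* Since $D_t\to0$, we get $f_t\to q/e_\infty$ in $L^2$. By (3), $o_t\to o^{e_\infty}$ in probability, as variables with values in $[0,\infty]$. Fatou's lemma and Proposition 1(a) give $\Phi(o^{e_\infty})\le\Phi(o_t)$.

In a stratum with $e_\infty>\bar q$, the contraction (7) eventually holds for some $\eta>0$, so $o_t\to o^{e_\infty}$ uniformly there. With $o_t\ge cq$, bounded convergence gives the last claim. ∎

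### C Proof of Proposition 3

For a single stratum put $\varphi(e)=\Phi(o^e)$ and $\lambda(e)=\Lambda(o^e)$. Both are strictly decreasing on $[\bar q,1)$ and finite for $e>\bar q$. Propositions 1 and 2 give, for every $t$,
$$\varphi(e_\infty)\le\Phi(o_t), \tag{8}$$
$$e_\infty>\bar q\ \Longrightarrow\ \lambda(e_\infty)\ge\Lambda(o_t)\ \text{ and }\ \varphi(e_\infty)=\lim_j\Phi(o_j). \tag{9}$$

We have $q\,dP=\pi\,dP_+$ and $(1-q)\,dP=(1-\pi)\,dP_U$, where $P$ is the law of $x$. By Bayes' rule,
$$o^{e^*}=\frac{\kappa^*}{1-\kappa^*}\frac{dP_+}{dP_-},\qquad 1+o^{e^*}=\frac1{1-\kappa^*}\frac{dP_U}{dP_-},$$
where the ratios are infinite on $\{f^*=1\}$. Therefore
$$\varphi(e^*)=(1-\pi)\big[K_U-\ln(1-\kappa^*)\big],\qquad \Psi_1(o^{e^*})=\pi\big[K_++\operatorname{logit}\kappa^*\big]. \tag{10}$$
Convexity gives $K_U\le\kappa^*K_+$. Conversely, $\Psi_1\le C\Phi$ shows that $K_+$ is finite when $K_U$ is.

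*Necessity.* A constant start has $\Phi(o_0)=-(1-\pi)\ln(1-\kappa_0)$. By (8) and (10), exact recovery requires $\ln\frac{1-\kappa^*}{1-\kappa_0}\ge K_U$.

*Sufficiency.* By (10),
$$\Lambda(o_0)-\lambda(e^*)=\ln\frac{1-\kappa^*}{1-\kappa_0}+\pi\ln\frac{\kappa_0}{\kappa^*}-(1-\pi)K_U-\pi K_+ .$$
Suppose that $\ln\frac{1-\kappa^*}{1-\kappa_0}\ge(1-\pi)K_U+\pi K_+$. Then $\kappa_0\ge\kappa^*$ and $\Lambda(o_0)\ge\lambda(e^*)$, with strict inequality for a safe start. If $e_\infty>e^*$, then (9) gives $\lambda(e_\infty)\ge\lambda(e^*)$, which contradicts strict monotonicity.

*Threshold.* Increasing $o_{t-1}$ pointwise increases $f_t$, decreases $e_t=\pi/\mathbb E[f_t]$, and by (4) increases $o_t$. So $e_\infty$ is nonincreasing in $\kappa_0$. As $e_\infty\ge e^*$, the successful starts form an interval with right endpoint 1.

If a start fails, (9) gives a $T$ with $\Phi(o_T)<\varphi(e^*)$. Since $\Phi(o_T)$ is continuous in $\kappa_0$, nearby starts also fail, by (8). The successful starts are therefore $[\kappa_c,1)$ for some $\kappa_c$. Necessity and sufficiency give (1). ∎

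### D Proof of Proposition 4

*Monotonicity.* Put $X=1/(1-q)$ and $A_{t,j}=\prod_{i=t-j+1}^t(1-e_i)$, with $A_{0,0}=1$. Unrolling (4) gives
$$o_t=(X-1)\sum_{j=1}^tA_{t,j}X^{j-1}+o_0A_{t,t}X^t, \tag{11}$$
a nondecreasing function of $q$. Suppose that $e_1\le\dots\le e_{t+1}$ for some $t\ge0$. Then $A_{t+1,j}\le A_{t,j}$ for $j\le t$, and
$$\frac{o_{t+1}-o_t}{(X-1)X^t}=A_{t+1,t+1}-\sum_{j=1}^t\frac{A_{t,j}-A_{t+1,j}}{X^{t+1-j}}+o_0A_{t,t}\Big(1-e_{t+1}-\frac{e_{t+1}}{X-1}\Big)$$
is increasing in $X>1$. At $X=1$ we have $o_{t+1}<o_t$.

By (4), $q-m_{t+1}$ has the sign of $o_{t+1}-o_t$. So there is a $q_0\in[0,e^*]$ with $(q-m_{t+1})(q-q_0)\ge0$. The function $h(q)=1/(1+o_{t+1})$ is nonincreasing, and $\mathbb E[q-m_{t+1}]=0$. Hence
$$\mathbb E[f_{t+2}-f_{t+1}]=\mathbb E\big[(q-m_{t+1})(h(q)-h(q_0))\big]\le0 .$$
Thus $e_{t+2}\ge e_{t+1}$, which completes the induction.

*Upper bound.* For $i\le t$ we have $m_i\le e_t$. Where $q>e_t$, equation (4) gives
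$$\ln(1+o_t)\ge t\ln\frac{1-e_t}{1-q}\ge t(q-e_t).$$
Therefore $(1-e^*)\,t\,\mathbb E[(q-e_t)_+]\le\Phi(o_t)\le-\ln(1-\kappa_0)$. For a safe start $e_t\uparrow e^*$, and the tail condition gives $\mathbb E[(q-e_t)_+]\ge c(e^*-e_t)^{1+\nu}$. So $e^*-e_t\le Ct^{-1/(1+\nu)}$.

*Lower bound.* Put
$$\delta_t=\ln\frac{1-e_t}{1-e^*},\qquad R_t=\sum_{i\le t}\delta_i,\qquad W=\ln\frac{1-q}{1-e^*}.$$
Then $\delta_t$ is nonincreasing and of the order of $e^*-e_t$, and $W$ is of the order of $1-f^*$. The last $j$ terms of $R_t$ sum to at most $jR_t/t$. So (11) gives
$$o_t\le(1+o_0)\sum_{j=1}^t\exp\big(j(R_t/t-W)\big).$$
The sum is at most $2/W$ if $W\ge2R_t/t$, and it is always at most $\exp(R_t)/W$. Hence
$$\ln(1+o_t)\le\ln(1+C/W)+R_t\,\mathbf 1\{W<2R_t/t\}.$$
The first term is integrable by the tail condition.

Suppose that $R_t\Pr(W<2R_t/t)\to0$ along a subsequence. The integrand of $\Lambda(o_t)$ is bounded below and is at most $\ln(1+o_t)$, so it is uniformly integrable along that subsequence. Then $\Lambda(o_t)\to\lambda(e^*)$ along it. This contradicts $\Lambda(o_t)\ge\Lambda(o_0)>\lambda(e^*)$.

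Thus $R_t(R_t/t)^\nu\ge c$ for large $t$. Together with the upper bound, this gives $R_t=\Theta(t^{\nu/(1+\nu)})$. For a sufficiently large fixed integer $N$ and all large $t$,
$$Nt\,\delta_t\ge R_{Nt}-R_t\ge t^{\nu/(1+\nu)},$$
which is the required lower bound. ∎

### E Proof of Proposition 5

If $K_+=\infty$, then $K_U=\infty$ and $\varphi(e^*)=\infty$ by (10). So (8) excludes $e_\infty=e^*$.

Now take a constant start. From $e_\infty\ge e^*$ we get $\kappa_\infty\le\kappa^*$. The odds $o^{e_\infty}$ correspond to the probability
$$\hat y_\infty=r(e_\infty)\frac q{1-q}\le\frac{r(e_\infty)}{r(e^*)}=\frac{\kappa_\infty}{\kappa^*},$$
with equality where $f^*=1$.

If $e_\infty=e^*$, the upper bound on the bias is trivial. Otherwise, Propositions 1(b) and 2 give $\Psi_1(o^{e_\infty})\ge\pi\operatorname{logit}\kappa_0$. The left side is at most $\pi\operatorname{logit}(\kappa_\infty/\kappa^*)$, so $\kappa_\infty/\kappa^*\ge\kappa_0$.

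Finally, restrict the nonnegative integrand of $\varphi(e_\infty)$ to $\{f^*=1\}$. By (8), $-\mu\ln(1-\kappa_\infty/\kappa^*)\le-\ln(1-\kappa_0)$. ∎

### F Proof of Proposition 6

We have $\mathbb E[\rho\mid s=0]=1$ and $\ln(1+o_t)=-\ln(1-\hat y_t)$. Proposition 1(a) and two applications of Jensen's inequality give
$$-\ln\big(1-\mathbb E[\hat y_t\mid s=0]\big)\le\frac{\Phi(o_t)}{1-\pi}\le\frac{\Phi(o_0)}{1-\pi}\le\ln\big(1+\mathbb E[\rho\mid s=0]\big)=\ln2 .\qquad∎$$

### G Proof of Proposition 7

Let $w=r(e^*)-r(e_\infty)\in V$. On irreducible strata $e_\infty\ge\bar q=e^*$, so $w\ge0$ there. By assumption, $w\ge0$ everywhere.

Where $w>0$, we have $e_\infty>e^*\ge\bar q$. Propositions 2 and 1(b), followed by (10) in each stratum, give
$$\Psi_w(o^{e_\infty})=\lim_t\Psi_w(o_t)\ge\Psi_w(o_0)\ge\Psi_w(o^{e^*}).$$
But $o^{e_\infty}<o^{e^*}$ wherever $wq>0$, and all these quantities are finite. Hence $w=0$. ∎

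### H Proof of Proposition 8

Hats denote empirical quantities, and all limits are almost sure. Statements (8) and (9) require only that $q$ has positive mean and supremum below one. By (2), they apply to the empirical problem for large $n$. Moreover,
$$\hat e^{(n)}\ge\max_i\hat q(x_i)\ge e^*-2\varepsilon_n,\qquad \max_i\hat q(x_i)\le e^*+\varepsilon_n .$$

By (11), $o_t$ is a positive continuous function of $(q,e_1,\dots,e_t)$. Induction on $t$, condition (2) and the strong law show that each empirical iterate $\hat e_t$ tends to $e_t$. Consequently $\hat\Phi(\hat o_T)\to\Phi(o_T)$ and $\hat\Lambda(\hat o_T)\to\Lambda(o_T)$ for each fixed $T$. Likewise $\hat\varphi(e)\to\varphi(e)$ and $\hat\lambda(e)\to\lambda(e)$ for each fixed $e\in(e^*,1)$.

(a) Here $e_\infty=e^*$. Fix a rational $e\in(e^*,1)$. The integrand of $\Lambda(o_t)$ is bounded below, so Fatou's lemma gives $\lim_t\Lambda(o_t)\ge\lambda(e^*)>\lambda(e)$. Thus $\Lambda(o_T)>\lambda(e)$ for some $T$, and $\hat\Lambda(\hat o_T)>\hat\lambda(e)$ for large $n$. By (9), $\hat e^{(n)}\le e$ for large $n$. Let $e\downarrow e^*$.

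(b) Here $e_\infty>e^*$. Fix $e\in(e^*,e_\infty)$. By (9), $\Phi(o_T)<\varphi(e)$ for some $T$. So $\hat\Phi(\hat o_T)<\hat\varphi(e)$ for large $n$, and (8) gives $\hat e^{(n)}>e$.

(c) Substituting $o^e$ into $\Lambda$ gives
$$\lambda(e)=\mathbb E\big[-\ln(e-q)+q\ln q+(1-q)\ln(1-q)\big]+(1-\pi)\ln e+\pi\ln(1-e).$$
As $\lambda(e^*)<\infty$, the variable $\ln(e^*-q)$ is integrable. By (2), $e^*+\varepsilon_n-\hat q(x_i)\ge e^*-q(x_i)$ for all $i$. The strong law therefore gives
$$\limsup_n\hat\lambda(e^*+\varepsilon_n)\le\lambda(e^*)<\Lambda(o_0)=\lim_n\hat\Lambda(o_0).$$
By (9), $\hat e^{(n)}\le e^*+\varepsilon_n$ for large $n$. ∎
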